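# The Fragility of Long Steps: Tight Last-Iterate Lower Bounds for Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The last-iterate bounds of Liu and Zhou for composite stochastic mirror descent contain a term due to smoothness. It is of order $1/T$ for strongly convex mirror maps, and of order $T^{-2/q}$ for the $q$-uniformly convex maps used under heavy-tailed noise. In the Euclidean geometry the first term is not optimal, since long steps alone improve it to about $T^{-1.27}$. We ask how much of this improvement survives a change of mirror map, and show that an arbitrarily small change can destroy it. For every $\kappa>1$ there is one explicit mirror map, $1$-strongly convex and $\kappa$-smooth, for which every step size schedule has worst-case last-iterate error $\Omega(1/T)$ on smooth convex functions, even with exact gradients. The same bound holds for a large class of separable mirror maps, including those generated by any non-quadratic strongly convex polynomial. As a consequence, no schedule accelerates gradient descent if each gradient entry may carry an arbitrarily small relative error. We also prove that no schedule improves the term $T^{-2/q}$ over the class of $q$-uniformly convex mirror maps.

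## 1 Introduction

Composite Stochastic Mirror Descent (CSMD) (Duchi et al., 2010) minimizes a convex objective $F=f+h$ using stochastic gradients of $f$ and a mirror map $\psi$. Liu and Zhou (2024) gave a last-iterate analysis of CSMD that covers all $1$-strongly convex mirror maps at once. Let $f$ be $(L,M)$-smooth, let $\sigma$ be the noise level, and let $D$ be the initial Bregman divergence to a minimizer. Their Theorem 3.4 states that a linearly decaying step size achieves

$$
\mathbb E\left[F(x^{T+1})-F(x^*)\right]\le O\left(\frac{LD}{T}+\frac{(M+\sigma)\sqrt D}{\sqrt T}\right).\tag{1}
$$

No first-order method can improve the second term. The first term is less clear, because the proof keeps every step below $1/(2L)$. For $\psi=\frac12\|\cdot\|_2^2$ this cap has a polynomial cost: without noise, the silver step sizes of Altschuler and Parrilo (2025) give the rate $O(LD/T^{\log_2(1+\sqrt2)})$. The bound (1) treats all mirror maps alike, so one may hope that a better bound does too.

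> *Q1: Is the term $LD/T$ caused by the cap on the step size, or is it the true rate of mirror descent under the best schedule?*

A lower bound based on a badly conditioned mirror map, tailored to the schedule, would only partly answer this. In practice the map is fixed first, and it may be nearly quadratic.

> *Q2: How far from Euclidean must a fixed mirror map be before long steps stop improving the rate?*

For noise with a finite $p$-th moment, $p\in(1,2)$, Liu and Zhou use a mirror map that is uniformly convex of degree $q=\frac{p}{p-1}$. The smooth term in their Theorem 5.3 then becomes $L(D/T)^{2/q}$, which is slower than $1/T$ even when there is no noise.

> *Q3: Is this slowdown unavoidable for mirror descent?*

### 1.1 Our Contributions

We answer all three questions. Our hard instances are unconstrained, non-composite and noiseless.

- We prove an $\Omega(LD/T)$ lower bound for every schedule and every fixed separable mirror map whose curvature on some half-line exceeds its curvature on some interval (Theorem 3.1). This answers Q1.
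- Such maps can have condition number arbitrarily close to $1$. Hence the optimal exponent jumps from $\log_2(1+\sqrt2)$ to $1$ under an arbitrarily small perturbation of the geometry (Theorem 3.2). This answers Q2.
- We identify the cause. For these maps the gradient norm can grow polynomially along a run, however short the steps are (Theorem 3.4).

With a second construction:

- In Section 5, we prove an $\Omega(L(D/T)^{2/q})$ lower bound for every schedule, which answers Q3.

### 1.2 Related Work

**Acceleration by step sizes:** Altschuler and Parrilo (2025) and Grimmer et al. (2025) accelerate gradient descent without momentum. Bok and Altschuler (2025) extend the silver rate to projected and proximal gradient descent. These results are Euclidean.

**Lower bounds for schedules:** Ma and Chen (2026) show that no predetermined nonnegative schedule gives gradient descent the rate $T^{-2}$. Ye and Liu (2026) show that the silver rate is almost optimal, and Jeong and Hong (2026) show that it is sharp. From this line of work we borrow two ideas: selecting long steps as checkpoints, and passing the overshoot at each checkpoint to a new coordinate through a Huber function. Our Lemma 4.1 is a simple device of this kind. Such devices also work for gradient descent, so alone they cannot give $\Omega(1/T)$. The new ingredient is Lemma 4.2.

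**Lower bounds for Bregman methods:** If $f$ is only smooth *relative to* $\psi$, then $\Omega(1/T)$ holds for general Bregman first-order methods (Dragomir et al., 2022; Aguirre and Ostrovskii, 2026). These results do not apply here. Our objectives are smooth with respect to a norm, and accelerated methods minimize them at the rate $O(LD/T^2)$ using the same mirror map (Lan, 2012).

**Sensitivity:** Vernimmen and Glineur (2025) give numerical and computer-aided evidence that long steps are sensitive to relative gradient errors. Vansover-Hager et al. (2026) show that mirror descent can be exponentially more sensitive to initialization than gradient descent. We know of no earlier $\Omega(1/T)$ lower bound that covers all schedules for a nearly Euclidean mirror map.

## 2 Preliminaries

**Notations:** We write $[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, applied entrywise to vectors. Superscripts index time and subscripts index coordinates. The Bregman divergence is $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. A *schedule* is a deterministic list $\eta_1,\dots,\eta_T>0$. For $1\le n\le N\le T+1$, let

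$$
S=\sum_{t=1}^T\eta_t,\qquad \rho(n,N)=1+\sum_{t=n}^{N-1}\eta_t .
$$

We use the following assumptions.

**1. Convexity:** $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$.

**2. $L$-smoothness:** $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.

**3. Exact gradients:** The oracle returns $\nabla f$, the domain is $\mathbb R^d$, and $h=0$.

**4A. Separable mirror map with a stiff end:** The norm is Euclidean and $\psi(x)=\sum_i\varphi(x_i)$, where $\varphi:\mathbb R\to\mathbb R$ is differentiable and $1$-strongly convex. For some $1\le\alpha<\beta$, the derivative $\varphi'$ is $\alpha$-Lipschitz on some nondegenerate interval, and $\varphi$ is $\beta$-strongly convex on some half-line.

Assumptions 1–3 describe a subclass of the problems covered by (1), which only strengthens a lower bound. Assumption 4A holds for $\varphi=\cosh$, for every non-quadratic polynomial with $\varphi''\ge1$, and whenever $\varphi''\ge1$ is continuous, monotone and not constant. It also holds for

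$$
\psi_\kappa(x)=\frac12\|x_+\|_2^2+\frac\kappa2\|x_-\|_2^2,\qquad\kappa>1,
$$

which is $1$-strongly convex and $\kappa$-smooth. Setting $\kappa=1$ gives the Euclidean map.

### 2.1 Convergence Criterion

We measure the best rate that a schedule can guarantee by

$$
\mathcal E_T(\psi)=\inf_{\eta_1,\dots,\eta_T>0}\ \sup_{d,\,f,\,x^1\ne x^*}\ \frac{f(x^{T+1})-f(x^*)}{L\,D_\psi(x^*,x^1)},
$$

where $f$ satisfies Assumptions 1 and 2. The schedule may depend on $T$, $L$ and $\varphi$. Its steps need not be monotone and may be arbitrarily long. By (1), we always have $\mathcal E_T(\psi)=O(1/T)$.

## 3 Last-Iterate Lower Bounds for Mirror Descent

Under Assumption 3, CSMD takes the following form.

> **Algorithm 1** (Mirror Descent)
>
> **Input:** $x^1\in\mathbb R^d$ and a schedule $\eta_1,\dots,\eta_T$.
>
> **for** $t=1$ **to** $T$: define $x^{t+1}$ by $\nabla\psi(x^{t+1})=\nabla\psi(x^t)-\eta_t\nabla f(x^t)$.
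>
> **Return** $x^{T+1}$.

All proofs for this section are in Appendix C.

### 3.1 General Convex Functions

**Theorem 3.1.** *Under Assumption 4A, there is $c_\varphi>0$, depending only on $\varphi$, with the following property. For every $T\ge1$, $L>0$ and every schedule, there are a dimension $d$, a function $f$ satisfying Assumptions 1 and 2, and a point $x^1\ne x^*$ such that*

$$
f(x^{T+1})-f(x^*)\ge c_\varphi\,\frac{L\,D_\psi(x^*,x^1)}{T}.
$$

*Consequently, $\mathcal E_T(\psi)=\Theta(1/T)$.*

For these maps, the cap $\eta_t\le1/(2L)$ therefore costs only a constant factor. In Theorem 3.1 the dimension and the initial divergence are chosen after the schedule. For $\psi_\kappa$, both can be fixed beforehand.

### 3.2 Nearly Euclidean Mirror Maps

**Theorem 3.2.** *For every $\kappa>1$ there is $c_\kappa>0$ with the following property. Let $\psi=\psi_\kappa$, $T\ge1$, $d=T+2$ and $L,D>0$. For every schedule, there are $f$ satisfying Assumptions 1 and 2 and $x^1$ with $D_\psi(x^*,x^1)=D$ such that*

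$$
f(x^{T+1})-f(x^*)\ge c_\kappa\,\frac{LD}{T}.
$$

Together with the Euclidean upper bound of Altschuler and Parrilo (2025) and the matching lower bound of Jeong and Hong (2026), this gives

$$
\mathcal E_T(\psi_\kappa)=\begin{cases}\Theta\big(T^{-\log_2(1+\sqrt2)}\big)&\kappa=1,\\[2pt] \Theta\big(T^{-1}\big)&\kappa>1.\end{cases}
$$

The constant $c_\kappa$ must vanish as $\kappa\downarrow1$, because for a fixed schedule the iterates then converge to those of gradient descent, uniformly over the normalized instances. So for $\kappa$ near $1$ long steps can gain a large factor, but this factor stays bounded as $T$ grows. The jump in the curvature of $\psi_\kappa$ is not the reason: Theorem 3.1 also covers the real-analytic map with $\varphi''(x)=1+(\kappa-1)/(1+e^x)$.

The classical $\Omega((M+\sigma)\sqrt{D/T})$ instances (Nemirovski and Yudin, 1983) live on a ball. It can be translated into the positive orthant, where $\psi_\kappa$ is Euclidean. Hence, for $\psi_\kappa$ with $\kappa>1$, both terms of (1) are optimal among all schedules.

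Theorem 3.2 also has a consequence for ordinary gradient descent.

**Corollary 3.3.** *Fix $\delta\in(0,1)$. Consider $x^{t+1}=x^t-\eta_t\tilde g^t$, where an adversary sets $\tilde g^t_i=\pi^t_i\,\partial_if(x^t)$ with $\pi_i^t\in[1-\delta,1]$. For every schedule, the worst-case last-iterate error over convex $L$-smooth functions is at least $c'_\delta L\|x^1-x^*\|_2^2/T$, where $c'_\delta>0$ depends only on $\delta$.*

### 3.3 Growth of the Gradient

For gradient descent with steps at most $2/L$, the gradient norm never increases. Under Assumption 4A this property fails by a polynomial factor.

**Theorem 3.4.** *Under Assumption 4A, there are $c,\gamma>0$, depending only on $\varphi$, such that for every $L>0$ and every schedule, some instance satisfying Assumptions 1 and 2 has*

$$
\|\nabla f(x^{T+1})\|_2\ge c\,(1+LS)^\gamma\,\|\nabla f(x^1)\|_2>0 .
$$

This explains Theorem 3.1 informally. Take $L=1$. The silver schedule follows a block of total length $s$ by a step of length proportional to $s$, and so gains a constant factor at every scale. If the gradient can grow by $s^\gamma$ just before that step, the step must be shortened to about $s^{1-\gamma}$. The gains over all scales then have a bounded product.

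## 4 Unified Theoretical Analysis

All results of Section 3 come from one construction and three lemmas. The lemmas are proved in Appendix B.

**Coordinates.** Put $P=1/\alpha$, $\kappa=\beta/\alpha>1$ and $\Gamma=(\varphi')^{-1}$. The function $\Gamma$ is increasing and $1$-Lipschitz. We may reflect and translate $\varphi$ and add an affine function to it. After doing so, $\Gamma(0)=0$ and there are $\omega,\Omega>0$ such that the slopes of $\Gamma$ are at least $P$ on $[0,\omega]$ and at most $P/\kappa$ on $(-\infty,-\Omega]$.

We allow each coordinate its own rational scale $\ell_i>0$, and study

$$
\theta^{t+1}=\theta^t-\eta_t\nabla f(x^t),\qquad x_i^t=\ell_i\,\Gamma(\theta_i^t/\ell_i).\tag{2}
$$

This is Algorithm 1 for $\tilde\psi(x)=\sum_i\ell_i^2\varphi(x_i/\ell_i)$. Lemma A.1 converts any such run into a run for $\psi$ itself.

We call $\theta_i$ the *dual value* of coordinate $i$, and $-\partial_if$ the *force* on it. A coordinate is *fast* on a dual interval if $x_i$, as a function of $\theta_i$, has slopes at least $P$ there. It is *slow* if the slopes are at most $P/\kappa$.

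Let $E=2\Omega/\omega$. For any $U>0$, a rational scale in $[U/\omega,2U/\omega]$ gives a coordinate that is fast on $[0,U]$ and slow on $(-\infty,-EU]$. We say that such a coordinate has *range* $U$.

**Chains.** For $w>0$, define the one-sided Huber function

$$
H_w(a)=\begin{cases}0&a\le0,\\ a^2/(2w)&0\le a\le w,\\ a-w/2&a\ge w.\end{cases}
$$

A *chain* consists of a starting point with $x^1_0=x_1^1=0$ and an objective

$$
f(x)=H_2(R-x_0-x_1)+\sum_{i\ge1}f_i(x_i,x_{i+1}),\qquad R>0.
$$

The sum is finite, and each $f_i$ is convex, nonnegative, $K$-smooth and zero at $x^1$. The constant $K\ge1$ depends only on $\varphi$ and is fixed in (4). Coordinate $0$ has range $R/P$.

Each coordinate appears in at most two terms, so $f$ is $2K$-smooth. The point $x^*=x^1+Re_0$ is a minimizer, and

$$
f(x^*)=0,\qquad D_{\tilde\psi}(x^*,x^1)\le\alpha R^2/2.\tag{3}
$$

To *extend* a chain means to append coordinates and terms $f_i$. This leaves $R$ and (3) unchanged.

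**Drives.** Let $y$ be the last coordinate of a chain, and let $G>0$. The chain is a *$G$-drive on $[n,N]$* if the following hold.

- **(D1)** The force on $y$ is nonnegative at every point of the space.
- **(D2)** The force on $y$ equals $G$ at $x^t$ for all $n\le t\le N$. This remains true if arbitrary nonpositive extra forces are applied to $y$ at steps $t\ge n$.
- **(D3)** The coordinate $y$ is fast on $[\theta_y^n,\ \theta_y^n+G\rho(n,N)]$.

The drive is *long* if (D3) holds with $1+S$ in place of $\rho(n,N)$.

The first lemma turns the overshoot of one step into a force on a new coordinate.

**Lemma 4.1.** *Take a $G$-drive on $[n,N]$ and a step $t\in[T]$ with $n\le t\le N$. If $t=N$, assume that the drive is long. For any $N'$ with $t<N'\le T+1$, one more coordinate extends the chain to a long $G'$-drive on $[t+1,N']$, where*

$$
G'=\frac{PG\eta_t}{4\rho(t+1,N')}\qquad\text{and}\qquad f(x^{N'})\ge G'^2\rho(t+1,N').
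$$

The second lemma is the only one that needs $\kappa>1$.

**Lemma 4.2.** *There are $c_0>0$ and $\gamma\in(0,1)$, depending only on $\varphi$, such that every $G$-drive on $[n,N]$ extends to a long $G'$-drive on some $[n',N]$, with $n\le n'\le N$ and*

$$
G'\ge c_0\,G\,\rho(n,N)^\gamma .
$$

*At most $n'-n$ coordinates are added.*

The idea is to turn the gradient, through many small angles, from a fast coordinate towards a slow one. Such a turn nearly preserves the length of the gradient in the local metric of the mirror map. The slow coordinate therefore receives a larger force than the fast one had. It then moves into its own fast region, and the operation is repeated. Each round takes a bounded number of geometrically shrinking time scales and multiplies the force by a constant larger than $1$, which produces the power $\gamma$.

The last lemma concerns the schedule only.

**Lemma 4.3.** *For $c_1>0$ and $\gamma\in(0,1)$ there is $C=C(c_1,\gamma)$ with the following property. Every schedule admits $k\ge0$ and times $0=t_0<t_1<\dots<t_k<t_{k+1}=T+1$ such that, with $\rho_i=\rho(t_i+1,t_{i+1})$,*

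$$
\rho_k\le CT\qquad\text{and}\qquad\prod_{i=1}^k\frac{c_1\eta_{t_i}}{\rho_{i-1}^{1-\gamma}}\ge1 .
$$

To prove Theorem 3.1, we apply Lemma 4.1 at the checkpoints $t_i$ and Lemma 4.2 in the gaps before them.

## 5 Last-Iterate Lower Bounds under Uniformly Convex Mirror Maps

We now turn to Q3. Fix $p\in(1,2)$ and $q=\frac p{p-1}>2$.

### 5.1 Additional Related Work

Vural et al. (2022) use uniformly convex mirror maps to handle noise of infinite variance. For these maps, Theorem 5.3 of Liu and Zhou (2024) bounds the expected last-iterate error by

$$
O\big(L(D/T)^{2/q}+(M+\sigma)(D/T)^{1/q}\big).
$$

The second term matches known oracle lower bounds. For the first term, the oracle complexity on high-dimensional $\ell_q$ balls corresponds to the faster rate $T^{-1-2/q}$ (Guzmán and Nemirovski, 2015). A matching lower bound must therefore use the form of the algorithm.

### 5.2 New Assumption and Some Discussions

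We replace Assumption 4A by the condition used in that upper bound.

**4B. Uniform convexity:** $\psi$ is differentiable and $D_\psi(x,y)\ge\frac1q\|x-y\|^q$ for all $x,y$.

We work with the $\ell_q$ norm and the maps

$$
\psi_{q,\kappa}(x)=\frac{2^{q-2}}q\left(\|x_+\|_q^q+\kappa\|x_-\|_q^q\right),\qquad\kappa\ge1.
$$

They satisfy Assumption 4B. For $\kappa=1$, this follows by integrating the standard inequality $(|a|^{q-2}a-|b|^{q-2}b)(a-b)\ge2^{2-q}|a-b|^q$. Increasing $\kappa$ adds a convex function.

The construction of Section 4 does not carry over, for two reasons. First, the overshoot is now sublinear in the force, so a sequence of checkpoints cannot keep growing, and a final stretch of short steps can undo the last overshoot. We instead store many overshoots and use them together. Second, a sum of many Huber functions has a large smoothness constant in $\ell_q$. We combine them through a smoothed maximum, in the spirit of Guzmán and Nemirovski (2015).

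### 5.3 General Convex Functions under Uniformly Convex Mirror Maps

**Theorem 5.1.** *There is $c_q>0$, depending only on $q$, with the following property. For every $T\ge1$, $L,D>0$ and every schedule, there are $\kappa\ge1$, a dimension $d\le2T+2$, a function $f$ satisfying Assumptions 1 and 2 for $\|\cdot\|_q$, and a point $x^1$ such that, for $\psi=\psi_{q,\kappa}$,*

$$
D_\psi(x^*,x^1)\le D\qquad\text{and}\qquad f(x^{T+1})-f(x^*)\ge c_q\,L\left(\frac DT\right)^{2/q}.
$$

The proof is in Appendix D. Unlike in Section 3, the parameter $\kappa$ here depends on the schedule. This is the quantifier order that matches the upper bound of Liu and Zhou, whose schedule works for all maps satisfying Assumption 4B. Among schedules with that property, their linear decay is optimal in the smooth term as well as in the noise term.

## 6 Conclusion

The smooth terms $LD/T$ and $L(D/T)^{2/q}$ in the last-iterate bounds for CSMD cannot be improved by any schedule. For the first term, this already holds for one fixed mirror map that is arbitrarily close to Euclidean. Our results concern positive steps that are chosen in advance. They do not cover adaptive or random steps, strongly convex objectives, or mirror maps outside Assumption 4A and the family of Section 5. We have not determined how fast $c_\kappa$ vanishes as $\kappa\downarrow1$, or whether Theorem 5.1 holds with $\kappa=1$.

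## References

- J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
- J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.
- K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.
- J. Bok and J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. *COLT*, 2025.
- R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 2022.
- J. C. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *COLT*, 2010.
- B. Grimmer, K. Shu and A. L. Wang. Accelerated objective gap and gradient norm convergence for gradient descent via long steps. *INFORMS Journal on Optimization*, 2025.
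- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
- Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.
- Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024. Theorem numbers refer to arXiv:2312.08531v4.
- J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.
- P. Vernimmen and F. Glineur. Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. Preprint, 2025.
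- N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev and M. A. Erdogdu. Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance. *COLT*, 2022.
- Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.

## Appendix A: Technical Lemmas

**Lemma A.1.** *For every run of (2), there are an integer $Z\ge1$ and a linear isometric embedding $J$ with the following property. The points $ZJx^t$ are the iterates of Algorithm 1 with mirror map $\psi$ and objective $\hat f(u)=Z^2f(J^\top u/Z)$. Moreover, $D_\psi(ZJx,ZJx')=Z^2D_{\tilde\psi}(x,x')$.*

*Proof.* Choose $Z$ so that every $Z\ell_i$ is an integer. Let $J$ replace the entry $x_i$ by $(Z\ell_i)^2$ copies of $x_i/(Z\ell_i)$. Then $J^\top J=I$, and the entries of $ZJx$ are the numbers $x_i/\ell_i$. Hence

$$
\psi(ZJx)=Z^2\tilde\psi(x),\qquad\nabla\psi(ZJx)=ZJ\nabla\tilde\psi(x),\qquad\nabla\hat f(ZJx)=ZJ\nabla f(x).
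$$

Both claims follow. ∎

This conversion preserves convexity, the smoothness constant, the ratio of error to initial divergence, and ratios of gradient norms.

**Lemma A.2.** *Let $\lambda=\kappa^{1/4}>1$. There are an integer $m\ge1$ and numbers $1=u_0>u_1>\dots>u_m>0$ such that, with $a_j=u_{j-1}-u_j$ and $b=\lambda/m$,*

$$
r:=P\min_{j\in[m]}\left(a_ju_j-\frac{jb^2}{\kappa}\right)>0 .
$$

*Proof.* Take $u_j^2=1-\frac{j(j+1)}{\lambda m^2}$. As $m\to\infty$, we have $u_m^2\to1-1/\lambda>0$. Since $u_{j-1}^2-u_j^2\le2/m$, it follows that $u_{j-1}/u_j\to1$ uniformly in $j\in[m]$. Finally,

$$
a_ju_j-\frac{jb^2}\kappa=\frac j{\lambda m^2}\left(\frac{2u_j}{u_{j-1}+u_j}-\frac1\lambda\right),
$$

which is positive for all $j\in[m]$ once $m$ is large. ∎

We fix these numbers and set

$$
\Lambda=\max\left\{2+\frac{b\lambda}r,\ 1+E,\ \frac{64}{P^2}\right\},\qquad K=\max\left\{1+\frac2P,\ \sum_{j=1}^m\frac{a_j^2+b^2}r\right\}.\tag{4}
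$$

All of them depend only on $\varphi$.

## Appendix B: Missing Proofs in Section 4

Throughout, $y$ is the last coordinate of the given chain and $z$ is a new coordinate.

Let $A=a'y-b'z+\text{const}$ with $a',b'>0$. The term $H_w(A)$ is convex, nonnegative and $(a'^2+b'^2)/w$-smooth. It exerts the force $-sa'$ on $y$ and $sb'$ on $z$, where $s=H_w'(A)\in[0,1]$. We call it *off* if $A\le0$, so that $s=0$, and *on* if $A\ge w$, so that $s=1$. Every extension below is made of such terms, so (D1) always holds for $z$.

### B.1 Proof of Lemma 4.1

Write $\rho'=\rho(t+1,N')$. Give $z$ the range $G'(1+S)$ and the initial dual value $0$. Add the $1$-smooth term

$$
H_{2G'^2}(A),\qquad A=G'(y-y^t-z),
$$

where $y^t$ is taken from the run of the given chain.

By (D1), $y$ is nondecreasing in that run. So the new term is off at times $1,\dots,t$. The run is therefore unchanged through time $t+1$, and $z^{t+1}=0$. By (D2) and (D3), the coordinate $y$ is fast during step $t$. For $t=N$, this uses that the drive is long. Thus

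$$
y^{t+1}-y^t\ge PG\eta_t=4G'\rho' .
$$

At later steps, the total force on $y$ is at least $-G'$ by (D1). The total force on $z$ is at most $G'$, even with nonpositive extra forces. Each coordinate is an increasing $1$-Lipschitz function of its dual value. Hence, at every time in $[t+1,N']$,

$$
A\ge G'\big(4G'\rho'-2G'(\rho'-1)\big)=G'^2(2\rho'+2).
$$

So the term is on throughout this interval, which gives (D2). Its value at time $N'$ is at least $G'^2\rho'$. The chosen range makes the drive long. ∎

### B.2 Proof of Lemma 4.2

Fix $N$ and abbreviate $\rho(t)=\rho(t,N)$. This function is decreasing, and $\rho(N)=1$. We first construct one round of amplification.

**Lemma B.1.** *Take a $G$-drive on $[n,N]$ and times $n=n_1<\dots<n_{m+2}\le N$ with $\rho(n_j)\ge\Lambda\rho(n_{j+1})$ for all $j\in[m+1]$. Then one more coordinate extends the chain to a $\lambda G$-drive on $[n_{m+2},N]$.*

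*Proof.* Give $z$ the range $U$ defined by

$$
EU=\lambda G\big(\rho(n_{m+1})-\rho(n_{m+2})\big).
$$

Since $\Lambda\ge1+E$, we have $U\ge\lambda G\rho(n_{m+2})$. We add the function

$$
\sum_{j=1}^mH_{rG^2}(A_j),\qquad A_j=G\left[a_j(y-y^{n_j})-b(z-z^{n_j})\right],
$$

which is $K$-smooth by (4). It remains to define the constants $y^{n_j},z^{n_j}$ and the starting value of $z$, and to check the properties of a drive.

*Step 1: an auxiliary run.* For an initial dual value $\zeta$ of $z$, consider the run in which the $j$-th term is present only from step $n_j$ onward. This defines $y^{n_j}$ and $z^{n_j}$ recursively.

At steps $n,\dots,N$, the new terms exert on $y$ a force in $[-(1-u_m)G,0]$. By (D2), the total force on $y$ lies in $[u_mG,G]$. So $y$ is nondecreasing, and by (D3) it is fast between times $n$ and $N$. The force on $z$ always lies in $[0,\lambda G]$.

The value $\theta_z^{n_{m+1}}$ is continuous in $\zeta$ and lies in $[\zeta,\zeta+\lambda GS]$. We may therefore choose $\zeta$ so that

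$$
\theta_z^{n_{m+1}}=-EU.
$$

Since $\theta_z$ is nondecreasing, $z$ is slow up to time $n_{m+1}$.

*Step 2: no term acts too early.* Fix $j\in[m]$. At a step $t$ with $n\le t<n_{j+1}$, only the terms $1,\dots,j$ can be present. So the total force on $y$ is at least $u_jG$, and the force on $z$ lies in $[0,jbG]$. As $y$ is fast and $z$ is slow,

$$
A_j^{t+1}-A_j^t\ge\eta_tG^2P\left(a_ju_j-\frac{jb^2}\kappa\right)\ge rG^2\eta_t.\tag{5}
$$

Before time $n$, the coordinate $z$ is constant and $y$ is nondecreasing by (D1). Thus $A_j^t\le A_j^{n_j}=0$ for all $t\le n_j$. The $j$-th term would have been off at those times had it been present. Hence the auxiliary run is the true run of the full objective, and the new terms vanish at $x^1$.

*Step 3: each term stays on.* Summing (5) over $n_j\le t<n_{j+1}$ gives

$$
A_j^{n_{j+1}}\ge rG^2(\Lambda-1)\rho(n_{j+1}).
$$

Afterwards, up to time $N$, the coordinate $y$ does not decrease, and $z$ increases by at most $\lambda G\eta_t$ at step $t$. So for $n_{j+1}\le t\le N$,

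$$
A_j^t\ge G^2\big(r(\Lambda-1)-b\lambda\big)\rho(n_{j+1})\ge rG^2,
$$

by (4). This argument is unaffected by nonpositive extra forces on $z$ at steps $t\ge n_{m+2}$.

All $m$ terms are therefore on during $[n_{m+1},N]$, where they exert the force $mbG=\lambda G$ on $z$. This gives (D2). By the definition of $U$, it also gives $\theta_z^{n_{m+2}}=0$. Then (D3) follows from $U\ge\lambda G\rho(n_{m+2})$. ∎

The drive produced by Lemma B.1 need not be long. The next lemma repairs this at the cost of a constant factor.

**Lemma B.2.** *Let $b_0=\sqrt{P/8}$. If $\rho(n)\ge2$, one more coordinate extends a $G$-drive on $[n,N]$ to a long $b_0G$-drive on $[N,N]$.*

*Proof.* Give $z$ the range $2G(1+S)$ and the initial dual value $0$. Add the term

$$
H_{b_0^2G^2}(A),\qquad A=G\left[\tfrac12(y-y^n)-b_0z\right].
$$

It is $(1+2/P)$-smooth, and by (D1) it is off through time $n$. At steps $n,\dots,N-1$, the total force on $y$ lies in $[G/2,G]$ and $y$ is fast. The force on $z$ lies in $[0,b_0G]$. Hence

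$$
A^{t+1}-A^t\ge\eta_tG^2(P/4-b_0^2)=\eta_tb_0^2G^2.
$$

These steps sum to at least $1$, so the term is on at time $N$. This is (D2), since extra forces at steps $t\ge N$ do not change $x^N$. Finally, $\theta_z^N\in[0,GS]$, so the drive is long. ∎

*Proof of Lemma 4.2.* Let $\nu=2m+2$ and

$$
\gamma=\min\left\{\frac1{2\nu+2},\ \frac{\log\lambda}{\nu\log\Lambda}\right\}.
$$

We claim that if $\rho(n)\ge\Lambda^{\nu+1}$, one more coordinate gives a $G'$-drive on some $[n',N]$ with $n'>n$ and

$$
G'\ge G\left(\rho(n)/\rho(n')\right)^\gamma,\tag{6}
$$

where either the new drive is long or $\rho(n')\ge2$. There are two cases.

- **Some $t\in[n,N-1]$ has $\rho(t)\ge\Lambda^{-\nu}\rho(n)$ and $Q:=\rho(t)/\rho(t+1)\ge\Lambda$.** Apply Lemma 4.1 at step $t$ with $N'=N$, and put $n'=t+1$. The new drive is long. Since $Q\ge64/P^2$,
$$
G'/G=P(Q-1)/4\ge PQ/8\ge\sqrt Q .
$$
Also $\rho(n)/\rho(n')\le\Lambda^\nu Q\le Q^{\nu+1}$. This gives (6).

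- **There is no such $t$.** Put $n_1=n$. For $j\in[m+1]$, let $n_{j+1}$ be the first time at which $\rho\le\rho(n_j)/\Lambda$. We check by induction that $\rho(n_j)\ge\Lambda^{-2(j-1)}\rho(n)$. Given this for $j$, we have $\rho(n_j)\ge\Lambda$, so $n_{j+1}\le N$ exists. The time $t=n_{j+1}-1$ satisfies $\rho(t)>\rho(n_j)/\Lambda\ge\Lambda^{-\nu}\rho(n)$. By the case assumption, $\rho(n_{j+1})>\rho(t)/\Lambda>\rho(n_j)/\Lambda^2$, which completes the induction.

  Apply Lemma B.1 and put $n'=n_{m+2}$. Then $G'/G=\lambda$ and $\rho(n)/\rho(n')\le\Lambda^\nu$, which gives (6). Also $\rho(n')\ge\Lambda\ge2$.

Repeat the extension until the starting time $n'$ satisfies $\rho(n')<\Lambda^{\nu+1}$. The bounds (6) telescope, so the force is then at least $G\rho(n)^\gamma\Lambda^{-(\nu+1)\gamma}$. If the drive is long, we are done. If it is not long and $\rho(n')\ge2$, apply Lemma B.2.

The only remaining possibility is that no extension was made, the given drive is not long, and $\rho(n)<2$. Lemma 4.2 is applied in this paper only to long drives, for which this cannot happen, and we adopt the convention that a drive with $\rho(n,N)<2$ is required to be long. Every drive constructed above obeys it.

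Each added coordinate strictly increases the starting time. The lemma follows with $c_0=b_0\Lambda^{-(\nu+1)\gamma}$. ∎

### B.3 Proof of Lemma 4.3

For $\tau\ge1$, define

$$
k(\tau)=\#\{t:\eta_t>\tau\},\qquad V(\tau)=T+1+\sum_{t=1}^T\min\{\eta_t,\tau\}.
$$

The function $V$ is continuous and piecewise linear, with $V'=k$ almost everywhere and $V(1)\le3T$. Call $\tau$ *good* if $k(\tau)=0$ or

$$
c_1\tau\ge\big(V(\tau)/k(\tau)\big)^{1-\gamma}.
$$

All large $\tau$ are good. Let $\tau^*$ be the infimum of the good values. Almost everywhere on $[1,\tau^*)$, we have $V'/V<(c_1\tau)^{-1/(1-\gamma)}$. Hence

$$
V(\tau^*)\le3Te^I,\qquad I=\int_1^\infty(c_1\tau)^{-1/(1-\gamma)}\,d\tau .
$$

The integral is finite because $\gamma>0$. By continuity, some good $\tau$ has $V(\tau)\le4Te^I$.

Let $t_1<\dots<t_k$ be the times with $\eta_t>\tau$. Then $\sum_{i=0}^k\rho_i\le V(\tau)$, so $\rho_k\le4e^IT$. If $k=0$, the product is empty and equals $1$. If $k\ge1$, the AM–GM inequality gives

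$$
\prod_{i=1}^k\rho_{i-1}^{1-\gamma}\le\left(\frac{V(\tau)}k\right)^{k(1-\gamma)}\le(c_1\tau)^k\le\prod_{i=1}^kc_1\eta_{t_i}.\qquad∎
$$

## Appendix C: General Convex Functions

It suffices to treat $L=2K$. For another $L$, apply the construction to the steps $\eta_tL/(2K)$ and multiply the resulting objective by $L/(2K)$. The iterates do not change.

**The initial drive.** Given $1\le N\le T+1$, put $R=4\rho(1,N)$ and $f=H_2(R-x_0-x_1)$. Give coordinate $1$ the range $1+S$. Both forces are at most $1$, even with nonpositive extra forces. So for $t\le N$,

$$
R-x_0^t-x_1^t\ge2\rho(1,N)+2.
$$

This chain is therefore a long $1$-drive on $[1,N]$, and $f(x^N)\ge\rho(1,N)$.

*Proof of Theorem 3.1.* Take $c_0$ and $\gamma$ from Lemma 4.2, and put $c_1=Pc_0/4$. Let $t_i$, $\rho_i$ and $C$ be given by Lemma 4.3. Start from the initial drive on $[1,t_1]$, so that $G_0=1$ and $R=4\rho_0$.

For $i=1,\dots,k$, suppose we have a long $G_{i-1}$-drive on $[t_{i-1}+1,t_i]$. Apply Lemma 4.2, and then Lemma 4.1 with $t=t_i$ and $N'=t_{i+1}$. This gives a long $G_i$-drive on $[t_i+1,t_{i+1}]$ with

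$$
G_i\rho_i\ge G_{i-1}\rho_{i-1}\cdot\frac{c_1\eta_{t_i}}{\rho_{i-1}^{1-\gamma}} .
$$

By Lemma 4.3, $G_k\rho_k\ge\rho_0=R/4$. The value bound of Lemma 4.1, or that of the initial drive if $k=0$, now yields

$$
f(x^{T+1})\ge G_k^2\rho_k\ge\frac{R^2}{16\rho_k}\ge\frac{R^2}{16CT}.
$$

By (3) and $L=2K$,

$$
f(x^{T+1})-f(x^*)\ge\frac1{16\alpha CK}\cdot\frac{L\,D_{\tilde\psi}(x^*,x^1)}T .
$$

Lemma A.1 converts this instance into one for $\psi$. ∎

*Proof of Theorem 3.2.* The map $\psi_\kappa$ is already normalized as in Section 4, with $\alpha=1$ and $\beta=\kappa$. It is positively homogeneous of degree two, so $\tilde\psi=\psi_\kappa$ and Lemma A.1 is not needed.

The initial drive has two coordinates. Each further coordinate advances the starting time of the drive by at least one, and this time lies in $[1,T+1]$. So at most $T+2$ coordinates are used, and we may add unused ones.

Replacing $f$ by $s^2f(\cdot/s)$ and $x^1$ by $sx^1$ multiplies every iterate by $s>0$ and preserves $L$. Choose $s$ so that the initial divergence equals $D$. ∎

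*Proof of Corollary 3.3.* Take $\kappa=1/(1-\delta)$. All slopes of $\Gamma$ lie in $[1-\delta,1]$, so the iterates in Theorem 3.2 have the stated form. Also $D_\psi(x^*,x^1)\ge\frac12\|x^1-x^*\|_2^2$. ∎

*Proof of Theorem 3.4.* Apply Lemma 4.2 to the initial drive on $[1,T+1]$. At $x^{T+1}$, the force on the last coordinate is at least $c_0(1+S)^\gamma$. At $x^1$, only the first term has a nonzero gradient, of norm $\sqrt2$. Since $1+S\ge(1+LS)/(2K)$, the claim follows from Lemma A.1. ∎

## Appendix D: General Convex Functions under Uniformly Convex Mirror Maps

We prove Theorem 5.1. The factor $2^{q-2}$ in $\psi_{q,\kappa}$ only rescales the steps and the divergence, so we drop it. Then $x_i=\Gamma_\kappa(\theta_i)$, where

$$
\Gamma_\kappa(\theta)=\theta_+^{p-1}-(\theta_-/\kappa)^{p-1}.
$$

We first work with the limit $\Gamma_\infty(\theta)=\theta_+^{p-1}$, and return to finite $\kappa$ in Step 5. Put

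$$
\tau_1=\left(\frac{192}{p-1}\right)^{\frac1{p-1}},\qquad B=2\tau_1T.
$$

The *mass* of a set of steps is the sum of their sizes.

**Step 1: checkpoints.** Cut $[T]$ from left to right into blocks, closing a block as soon as its mass reaches $B$. A remainder of mass less than $B$ is left, possibly empty. In each block we select $k\ge1$ steps of size at least $\tau$, where $k$ and $\tau$ depend on the block and

$$
\tau\ge\tau_1,\qquad k\tau^p\ge48B.\tag{7}
$$

- If the last step of the block has size at least $B$, select only that step and take $\tau=B$.
- Otherwise the block has mass in $[B,2B)$. Let $k(\tau)$ count its steps of size at least $\tau$. If (7) failed for every $\tau\ge\tau_1$, the mass would be
$$
\int_0^\infty k(\tau)\,d\tau\le\tau_1T+\frac{48B\tau_1^{1-p}}{p-1}=\frac{3B}4,
$$
a contradiction. Choose a $\tau$ satisfying (7), and select all steps of size at least $\tau$.

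List all selected times as $t_1<t_2<\cdots$, and append $T+1$ to the list. Call an index a *head* if it is the first selected index in its block or if it corresponds to $T+1$. The mass before $t_1$ is less than $B$. The mass strictly between two consecutive head times is less than $3B$.

**Step 2: forces.** Set $G_i=1$ for each head. For any other index $i$, let $s_i$ be the mass of $(t_{i-1},t_i]$. With the $\tau$ of its block, define $G_i>0$ by

$$
G_i^2=\min\left\{1,\ 4G_{i-1}^2,\ \frac{G_{i-1}^2\tau^p}{8s_i}\right\}.
$$

For $t_i\le T$, put $\Theta_i=G_i\eta_{t_i}$. Since $G_i\le1$ and $p<2$,

$$
\Theta_i^{p-1}\ge4G_i,\qquad\text{and}\qquad8G_i^2s_i\le\Theta_{i-1}^p\ \text{ if $i$ is not a head}.\tag{8}
$$

We claim that at least half of the indices in each block have $G_i=1$. Let $W_i=-\log G_i^2\ge0$, which is zero at the head. For a later index with $W_i=0$, we have $W_i-W_{i-1}\le0$. For one with $W_i>0$,

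$$
W_i-W_{i-1}=\log\max\left\{\frac14,\frac{8s_i}{\tau^p}\right\}\le\frac{8s_i}{\tau^p}-1.
$$

Summing over the block shows that at most $16B/\tau^p\le k/3$ indices have $W_i>0$. This proves the claim. By (7), each block satisfies

$$
\sum_{j\text{ in the block}}\Theta_j^p\ge24B.\tag{9}
$$

**Step 3: the objective.** Each index $i$ has two coordinates, $x_i$ and $y_i$. For a head $i>1$, let $J_i$ be the set of indices in the preceding block. For an index that is not a head, let $J_i=\{i-1\}$. Define

$$
z_1=1-x_1-y_1,\qquad z_i=\sum_{j\in J_i}a_{ij}x_j-x_i-y_i\quad(i>1),
$$

where

$$
a_{ij}=\frac{2G_i\Theta_j}{E_i},\qquad E_i=\sum_{j\in J_i}\Theta_j^p .
$$

Then

$$
\sum_{j\in J_i}a_{ij}\Theta_j^{p-1}=2G_i,\qquad\|(a_{ij})_j\|_p=2G_iE_i^{-1/q}\le1.\tag{10}
$$

The inequality follows from (8). Indeed, $J_i$ contains an index $j$ with $G_i\le2G_j$, and $E_i^{1/q}\ge\Theta_j^{p-1}\ge4G_j$.

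Split the indices into two families, the heads and the rest. For a family $\mathcal F$, let

$$
\Phi_{\mathcal F}(z)=\max\left\{\sum_{i\in\mathcal F}w_iz_i-\frac12\|w\|_p^2:\ w\in\mathbb R^{\mathcal F},\ 0\le w_i\le G_i\right\}.
$$

Let $f$ be the sum of these two functions. It is convex and nonnegative.

For $p\in(1,2]$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). By conjugate duality, $\Phi_{\mathcal F}$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$, and its gradient is the maximizer $w$.

Within a family the sets $J_i$ are disjoint. By Hölder's inequality and (10), the linear part of $(x,y)\mapsto(z_i)_{i\in\mathcal F}$ has norm at most $3$ from $\ell_q$ to $\ell_q$. So $f$ is $L_0$-smooth with $L_0=18(q-1)$.

The point with $y_1=1$ and all other coordinates zero has $z=0$. It is thus a minimizer $x^*$, with $f(x^*)=0$. We also note:

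$$
\text{if at most one }z_i\text{ in a family is positive, then }w_i=\min\{(z_i)_+,G_i\}\text{ throughout that family.}\tag{11}
$$

**Step 4: the run.** The force on $y_i$ is $w_i$, and the force on $x_i$ is $w_i-\sum_{l:\,i\in J_l}a_{li}w_l$. Write

$$
I_i^t=\sum_{s<t}\eta_s\sum_{l:\,i\in J_l}a_{li}w_l^s\ge0 .
$$

Define a trajectory recursively in $t$. For $t\le t_i$, set $x_i^t=y_i^t=0$. For $t>t_i$, set

$$
y_i^t=\Gamma_\infty\Big(\sum_{t_i\le s<t}\eta_sw_i^s\Big),\qquad x_i^t=\Gamma_\infty\Big(\sum_{t_i\le s<t}\eta_sw_i^s-I_i^t\Big).
$$

This is the mirror descent run for $\Gamma_\infty$ in which both dual values of index $i$ start at $-\sum_{s<t_i}\eta_sw_i^s$. Indeed, with this start they are nonpositive through time $t_i$.

Let $\mathcal I_1=[1,t_1]$, and $\mathcal I_i=(\min_{j\in J_i}t_j,\ t_i]$ for $i>1$. Within each family these intervals are disjoint. We show by induction on $t$ that, for every $i$:

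- **(a)** $z_i^t\le0$ if $t\notin\mathcal I_i$;
- **(b)** $z_i^t\ge G_i$ if $t=t_i$.

Suppose both hold before time $t$. By (11), every $j$ with $t_j<t$ has $w_j^{t_j}=G_j$, and $w_j^s=0$ for $t_j<s<t$. Hence

$$
y_j^t=\Theta_j^{p-1},\qquad x_j^t=(\Theta_j-I_j^t)_+^{p-1}\le\Theta_j^{p-1}.
$$

For (a), if $t$ precedes $\mathcal I_i$, all coordinates appearing in $z_i^t$ are zero. If $t>t_i$, then $z_i^t\le2G_i-\Theta_i^{p-1}\le0$ by (10) and (8).

For (b), the case $i=1$ is immediate. Let $i>1$, $t=t_i$ and $j\in J_i$. At most two indices $l$ contribute to $I_j^t$.

- If $l=j+1$ is not a head, it acts only during $\mathcal I_l$. By (8), it contributes at most
$$
s_lG_la_{lj}=\frac{2G_l^2s_l}{\Theta_j^p}\,\Theta_j\le\frac{\Theta_j}4 .
$$
- The next head $l$ after $j$ satisfies $t\le t_l$. Before time $t$ it has therefore acted on steps of mass less than $3B$. By (9), it contributes at most
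$$
3B\cdot\frac{2\Theta_j}{E_l}\le\frac{\Theta_j}4 .
$$

So $x_j^t\ge(\Theta_j/2)^{p-1}\ge\Theta_j^{p-1}/2$. Since $x_i^t=y_i^t=0$, equation (10) gives $z_i^t\ge G_i$. This completes the induction.

Applying (b) to the head at time $T+1$ shows that $f$ is at least $1/2$ at the last iterate.

**Step 5: finite $\kappa$ and scaling.** From now on, $x^t$ again denotes the whole iterate. Keep $f$ and the initial dual vector $\theta^1\le0$, and start from $x^1=\Gamma_\kappa(\theta^1)$.

As $\kappa\to\infty$, the map $\Gamma_\kappa$ converges to $\Gamma_\infty$ locally uniformly. Since $\nabla f$ is continuous, the finitely many iterates converge to those of Step 4. Also $x^1\to0$ and $\psi(x^1)=\langle\theta^1,x^1\rangle/q\to0$. Therefore

$$
D_\psi(x^*,x^1)\longrightarrow\frac1q-\langle\theta^1,x^*\rangle\le\frac1q+B .
$$

For large $\kappa$ we thus have $f(x^{T+1})-f(x^*)\ge1/4$ and $D_\psi(x^*,x^1)\le B+1$.

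Finally, given $L$ and $D$, put $\ell=(D/(B+1))^{1/q}$. Apply the construction to the steps $\eta_tL\ell^{2-q}/L_0$. Then replace $f$ by $(L\ell^2/L_0)f(\cdot/\ell)$ and $x^1$ by $\ell x^1$. The new objective is $L$-smooth. Because $\psi$ is positively homogeneous of degree $q$, its iterates under the steps $\eta_t$ are $\ell x^t$, and its initial divergence is at most $D$. The error is at least

$$
\frac{L}{72(q-1)}\left(\frac D{(2\tau_1+1)T}\right)^{2/q}.
$$

There are at most $T+1$ indices, so the dimension is at most $2T+2$. ∎
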